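\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lp}{\Lambda_{\rm per}}
\newcommand{\Lc}{\Lambda_{\rm cyc}}

\title{The Price of a Fixed Switching Scheme for One-Dimensional Diffusions with Small Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
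A switching scheme prescribes the order in which the regimes of an optimal switching problem are used, and leaves only the switching times to the controller. We find the loss of the best scheme, to leading order in constant closing and opening costs of size $\eps$, for one-dimensional diffusions with regime-dependent coefficients. Besides growth conditions, we assume that without costs each regime is optimal on one interval, with transversal changes of regime. The loss is asymptotic to $\eps^{2/3}$ times the length of a shortest path in a finite-dimensional cone. For periodic schemes that do not depend on $\eps$, the best constant is given by a taut string. With four or more regimes, general schemes do strictly better, but an energy inequality limits their gain. For Brownian motion with a continuum of regimes and quadratic loss, fixing the order raises the loss from $O(\eps^{1/2})$ to the exact order $\eps^{2/5}$.
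\end{abstract}

\section{Introduction}
An optimal switching problem with two regimes is a problem of timing, since the next regime is always the other one. With three or more regimes, the controller must also decide where to go. Think of a firm that owns several production facilities and runs one of them at a time, according to the price of its output. Each change closes one facility and opens another. Suppose that the manager must announce the order of the facilities today, although she may time the changes as the price evolves. Which order should she announce, and what does the commitment cost her?

The question comes from Section 4.1 of Egami (2007). After treating two regimes by linear majorants, that paper proposes a two-stage procedure for more regimes. One fixes a \emph{switching scheme}, such as $0\to1\to2\to0$, solves the resulting optimal stopping problems, and then searches for the best scheme. The paper does not identify the best scheme or compare its value with that of the original problem. In the other work that we know, the question does not arise. Brekke and {\O}ksendal (1994) and Bayraktar and Egami (2010) give explicit solutions with two regimes. Djehiche, Hamad\`ene and Popier (2009) and Pham, Ly Vath and Zhou (2009) allow several regimes, chosen adaptively. Dixit (1991) found by formal expansions the cube-root and fourth-root laws for small costs, which are our benchmarks. A prescribed order is common in polling systems, where Boxma, Levy and Weststrate (1991) give approximate rules for the visit frequencies.

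Dynamic programming finds the best times for a given scheme, but it does not compare the infinitely many schemes. The main difficulty is that a diffusion stays near its present position for a while. One may therefore hope to gain much from long stretches of the scheme that are each devoted to one range of prices.

We answer the question for costs of size $\eps\downarrow0$, under hypotheses (H1)--(H3) below. These say that without costs each regime is optimal on one interval, that the changes of regime are transversal, and that some growth conditions hold. The loss relative to the problem without costs is then asymptotic to $\Lambda\eps^{2/3}$. We write $\Lambda_0$ for the constant of the unrestricted problem, $\Lambda_*$ for that of the best scheme, $\Lp$ for the infimum over periodic schemes that do not depend on $\eps$, and $\Lc$ for a cycle through all regimes. We identify all four. With at least three regimes they satisfy
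\begin{equation}\label{eq:summary}
\Lambda_0<\Lambda_*\le\Lp\le\Lc,\qquad \Lambda_*\ge\big(\E[e^{-\alpha T}]\big)^{2/3}\Lp .
\end{equation}
Here $\alpha$ is the discount rate, and $T$ is the duration of a round trip of the cost-free optimal process across the smallest interval that contains the initial state and the thresholds between regimes. Thus no scheme recovers the value function when costs are small. With at least four regimes we also have $\Lambda_*<\Lp$. By the last inequality in (\ref{eq:summary}), however, this advantage is due entirely to discounting.

Our method follows the potential of the law of the state at the $n$-th switch, as Chacon and Walsh (1976) do for Skorokhod embedding. The energy estimates adapt an idea of Paterson, Peres, Thorup, Winkler and Zwick (2009), who bound the overhang of a stack of blocks through a quadratic functional of a moving mass. Florescu, Peres and R\'acz (2018) developed that idea on graphs.

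Section \ref{sec:main} sets up the problem. In Section \ref{sub:local} we estimate the loss near one threshold. In Section \ref{sub:best} we characterize $\Lambda_*$, and in Section \ref{sub:direct} we compute $\Lp$ and compare the two. Section \ref{sec:ex} has two examples. Section \ref{sec:ext} treats a continuum of regimes, where the commitment changes the exponent of the loss.

\section{Optimal Switching Problems with a Fixed Scheme}\label{sec:main}
Let $W$ be a Brownian motion with respect to a filtration $(\mathcal F_t)$ that satisfies the usual conditions. The regimes are $0,1,\dots,k$, with $k\ge1$. A strategy $w=(\theta_n,\zeta_n)_{n\ge0}$ consists of stopping times $0=\theta_0\le\theta_1\le\dots\le\infty$ with $\theta_n\to\infty$, and $\mathcal F_{\theta_n}$-measurable regimes with $\zeta_0=0$ and $\zeta_n\ne\zeta_{n-1}$. Equal times are allowed, so the controller may pass through a regime at once if she pays for it. With $Z_t=\zeta_n$ on $[\theta_n,\theta_{n+1})$, the state evolves in $\I=(c,d)$ by
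\[
dX_t=\mu_{Z_t}(X_t)dt+\sigma_{Z_t}(X_t)dW_t,\qquad X_0=x_0,
\]
where $\mu_i$ and $\sigma_i>0$ are locally Lipschitz. The generator in regime $i$ is $\A_i$. The performance measure is
\[
J^w=\E\Big[\int_0^\infty e^{-\alpha s}f_{Z_s}(X_s)ds-\eps\sum_{n\ge1}e^{-\alpha\theta_n}(C_{\zeta_{n-1}}+L_{\zeta_n})\Big],
\]
with $\alpha>0$, continuous rewards $f_i$, and closing and opening costs $C_i,L_i\ge0$ such that $h_i\triangleq C_i+L_i>0$.

A \emph{scheme} is a deterministic sequence $\zeta=(\zeta_n)$. Let $v(\eps)$ be the supremum of $J^w$ over all strategies, and $v_\zeta(\eps)$ the supremum over those with scheme $\zeta$. We study
\[
v_*(\eps)\triangleq\sup_\zeta v_\zeta(\eps).
\]
The scheme in this supremum may depend on $\eps$ and on $x_0$. We assume the following throughout this section.
\begin{itemize}
\item[(H1)] There are $V\in C^2(\I)$ and thresholds $z_1<\dots<z_k$ in $\I$ with the following property. Put $z_0=c$, $z_{k+1}=d$ and $I_i=[z_i,z_{i+1}]\cap\I$. Then $\ell_i\triangleq\alpha V-\A_iV-f_i$ vanishes on $I_i$ and has a positive infimum on $\{x:\operatorname{dist}(x,I_i)\ge\delta\}$ for each $\delta>0$.
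\item[(H2)] For $1\le j\le k$, the function $2\ell_{j-1}/\sigma_{j-1}^2-2\ell_j/\sigma_j^2$ has a derivative $a_j>0$ at $z_j$.
\end{itemize}
The term $V''$ cancels in (H2), so the derivative exists whenever the data are $C^1$. Let $X^*$ be the diffusion that uses regime $i$ on $I_i$. Let $\psi$ and $\varphi$ be its increasing and decreasing fundamental solutions for the rate $\alpha$, and put $F=\psi/\varphi$.
\begin{itemize}
\item[(H3)] There is a positive $\Phi\in C^2(\I)$ with $(\A_i-\alpha)\Phi\le-|f_i|$ for all $i$ and $(1+|V|)/\Phi\to0$ at $c$ and $d$. For all $i$, $(\A_i-\alpha)\psi$ is bounded near $c$ and $(\A_i-\alpha)\varphi$ is bounded near $d$.
\end{itemize}
The second sentence of (H3) holds automatically if the dynamics do not depend on the regime, or if all regimes are geometric Brownian motions. Define
\[
G(x,x')=\psi(x\wedge x')\varphi(x\vee x'),\qquad \G=\big(G(z_j,z_l)\big)_{j,l=1}^k,\qquad\omega_j=(\psi'\varphi-\psi\varphi')(z_j),
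\]
\begin{equation}\label{eq:gamma}
b_j=\frac1{\omega_j}\Big(\frac{9a_j}{32}\Big)^{1/3},\qquad\gamma_j=b_jG(x_0,z_j).
\end{equation}
Vectors are indexed by the thresholds $1,\dots,k$. Their products and inequalities are coordinatewise, $|u|=\sum_j|u_j|$, and $\one=(1,\dots,1)$.

\subsection{Characterization of the loss near a threshold}\label{sub:local}
Fix $C^2$ functions $0\le\kappa_j\le1$ with disjoint compact supports and $\kappa_j=1$ near $z_j$. For a strategy, put
\[
m_n(g)=\E[e^{-\alpha\theta_n}g(X_{\theta_n});\theta_n<\infty],\quad M_n=m_n(1),\quad u_n=\big(m_n(G(\cdot,z_j))\big)_j,\quad\rho_n=\G^{-1}u_n,
\]
with $\theta_\infty=\infty$. A \emph{block} is an interval of indices $[n,n')$ with $n'\le\infty$. For a process $Y$, write $\EE_{n,n'}[Y]=\E\int_{\theta_n}^{\theta_{n'}}e^{-\alpha s}Y_sds$. Let $\lambda^x$ be the semimartingale local time of $X$ at $x$. We need the running loss, the time spent in a wrong regime, and the normalized local times:
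\[
R_{n,n'}=\EE_{n,n'}[\ell_Z(X)],\qquad B_{n,n'}=\EE_{n,n'}[1_{\{X\notin I_Z\}}],\qquad Q^j_{n,n'}=\frac{\omega_j}2\E\int_{\theta_n}^{\theta_{n'}}e^{-\alpha s}d\lambda_s^{z_j}.
\]
Let $Q=(Q^j)_j$, and let $R^j$ be the part of $R$ incurred while $\kappa_j(X)>0$. The appendix shows that, uniformly over strategies,
\begin{gather}
V(x_0)-J^w=R_{0,\infty}+\eps\sum_{n\ge1}\E[e^{-\alpha\theta_n}h_{\zeta_n}]+O(\eps),\label{eq:loss}\\
u_n-u_{n'}=Q_{n,n'}+O(B_{n,n'}),\qquad Q_{0,\infty}=O(1),\qquad B_{0,\infty}\to0\ \text{ as }R_{0,\infty}\to0,\label{eq:uQ}\\
\EE_{0,\infty}[1_{\{|X-z_j|\le\delta\}}]=O(\delta),\qquad\sum_r|m_{n_r}(\kappa_j)-m_{n_{r+1}}(\kappa_j)|=O(1)\quad\text{if }n_1\le n_2\le\cdots.\label{eq:occ}
\end{gather}
The indices may be random if the corresponding times are stopping times. The appendix also shows that
\begin{equation}\label{eq:hat}
\rho_{n,j}=m_n(e_j),\qquad\text{where } e_j\ge0,\quad\textstyle\sum_je_j\le1,\quad e_j(z_l)=1_{\{j=l\}},
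\end{equation}
and the $e_j$ are locally Lipschitz. For a scheme, the loss in a block is defined as
\[
\Delta_{n,n'}=R_{n,n'}+\eps\sum_{n<r\le n'}h_{\zeta_r}M_r .
\]

The \emph{$j$-marks} of a strategy are the first index at which $\zeta_n=j$, the next one at which $\zeta_n=j-1$, the next one at which $\zeta_n=j$, and so on. They cut a block into \emph{$j$-legs}, which alternately omit regime $j$ and regime $j-1$. Let $\Sigma^j_{n,n'}$ be the sum of $m_r(\kappa_j)$ over the right ends $r$ of the $j$-legs of the block. When the regimes are random, we use only the block $[0,\infty)$.

\begin{lemma}\label{lem:lower}
Fix $j$ and $y\ge0$. As $\eps\downarrow0$, uniformly over strategies and blocks,
\begin{equation}\label{eq:lower}
R^j_{n,n'}+\frac{\eps y}2\Sigma^j_{n,n'}\ge\eps^{2/3}\big(b_jy^{2/3}Q^j_{n,n'}-o(1)\big).
\end{equation}
Moreover, $Q^j_{n,n'}\to0$ as $R_{0,\infty}\to0$, uniformly over blocks with a bounded number of $j$-legs.
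\end{lemma}
\begin{proof}
We may assume $y>0$. For small $\delta>0$, let
\[
g(x)=\kappa_j(x)\int_0^{(x-z_j)^+}\tfrac12(\delta^2-s^2)^+ds .
\]
Then $0\le g\le\delta^3\kappa_j/3$, and $g'$ is continuous except for a jump of $\delta^2/2$ at $z_j$. On a leg $[r,r')$, formula (\ref{eq:ito}) gives
\begin{equation}\label{eq:test}
m_{r'}(g)-m_r(g)=\frac{\delta^2}{2\omega_j}Q^j_{r,r'}-\EE_{r,r'}\big[\tfrac12\sigma_Z^2(X)(X-z_j)1_{\{0<X-z_j<\delta\}}\big]+O(\delta^2D_{r,r'}),
\end{equation}
where $D_{r,r'}=\EE_{r,r'}[\delta+1_{\{|X-z_j|\le\delta\}}]$. By (\ref{eq:occ}), the sum of $D_{r,r'}$ over all legs is $O(\delta)$.

Suppose that the leg omits $j$. Then the $\EE$-term in (\ref{eq:test}) is at most $(1+o(1))R^j_{r,r'}/a_j$. This follows from (H2) for regime $j-1$ and from (H1) for the other regimes. If the leg omits $j-1$, use $(z_j-x)^+$ in the definition of $g$. Now take $\delta=(3\eps y/(2a_j))^{1/3}$, so that
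\[
a_j\delta^3/3=\eps y/2,\qquad a_j\delta^2/(2\omega_j)=\eps^{2/3}b_jy^{2/3}.
\]
Multiply (\ref{eq:test}) by $a_j$, discard $m_r(g)\ge0$, and sum over the legs. Since $Q$ is bounded, we obtain (\ref{eq:lower}).

The parameter $\eps$ in (\ref{eq:lower}) is unrelated to the strategy. For the last assertion, take $y=1$, let $R_{0,\infty}\to0$, and then let $\eps\to0$.
\end{proof}

A \emph{word} is a finite sequence that starts with $0$, contains every regime, and has no equal neighbors when read cyclically. Its \emph{cost} $H$ is the sum of $h_i$ over its terms. Delete all terms other than $j-1$ and $j$. The remaining cyclic sequence changes value $2\nu_j$ times, and we call $\nu_j$ the number of \emph{round trips} at $z_j$.

The \emph{band rule} with small half-widths $\delta_1,\dots,\delta_k$ leaves regime $i$ as soon as $X$ is outside $(z_i-\delta_i,z_{i+1}+\delta_{i+1})$, where $\delta_0=\delta_{k+1}=0$. These intervals form an overlapping cover of $\I$. If a word is repeated under this rule, the state must therefore travel a fixed positive distance during each copy after the first, and so $\theta_n\to\infty$.

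\begin{lemma}\label{lem:band}
Fix a word with cost $H$ and round trips $\nu$, and a vector $\tau>0$. Let a block $[n,n')$ of a scheme consist of finitely or infinitely many copies of the word, starting at the indices $n_l$. Use on it the band rule with $\delta_j=\eps^{1/3}\tau_j/(2\nu_j\omega_j)$. Then, uniformly in the number of copies and in what precedes the block,
\begin{align}
u_n-u_{n'}&=\eps^{1/3}\sum_l\tau\rho_{n_l}+O(\eps^{1/3}),\label{eq:euler}\\
\eps^{-2/3}\Delta_{n,n'}&=\sum_j\Big(\frac H{\tau_j}+\frac{4b_j^3\tau_j^2}{27\nu_j^2}\Big)(u_{n,j}-u_{n',j})+o(1).\label{eq:blockloss}
\end{align}
\end{lemma}
\begin{proof}
After the first copy, every switch takes place at one of the points $z_j\pm\delta_j$. Fix $j$ and write $\delta=\delta_j$. The point $z_j-\delta$ lies inside the interval of regime $j-1$, and it is an endpoint only for regime $j$. Hence a leg that starts with $j-1$ cannot end at $z_j-\delta$. Likewise, a leg that starts with $j$ cannot end at $z_j+\delta$. So all but a bounded number of the legs $[r,r')$ that omit $j$ have this property:
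\begin{equation}\label{eq:regular}
\text{on the support of $\kappa_j$, $m_r$ is carried by $z_j-\delta$ and $m_{r'}$ by $z_j+\delta$.}
\end{equation}

On a leg that omits $j$, the state spends no time in $(z_j+\delta,z_j+2\delta)$, and the $\EE$-term in (\ref{eq:test}) equals $(1+o(1))R^j_{r,r'}/a_j$. Let $\chi$ equal $(x-z_j)^+$ for $x\le z_j+\delta$, be $C^2$ for $x>z_j$, be constant for $x\ge z_j+2\delta$, and satisfy $0\le\chi\le2\delta$. Formula (\ref{eq:ito}) gives
\[
m_{r'}(\chi\kappa_j)-m_r(\chi\kappa_j)=Q^j_{r,r'}/\omega_j+O(D_{r,r'}).
\]
Under (\ref{eq:regular}), the left side is $\delta m_{r'}(\kappa_j)$, and the left side of (\ref{eq:test}) is $\delta^3m_{r'}(\kappa_j)/3$. On the exceptional legs they are $O(\delta)$ and $O(\delta^3)$. The legs that omit $j-1$ are symmetric. Summing over the legs, we get
\begin{equation}\label{eq:two}
Q^j_{n,n'}=\omega_j\delta\,\Sigma^j_{n,n'}+O(\delta),\qquad R^j_{n,n'}=\frac{a_j\delta^2}{6\omega_j}Q^j_{n,n'}+o(\delta^2).
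\end{equation}

Each copy after the first contains $2\nu_j$ of the $j$-marks. By (\ref{eq:occ}), therefore,
\begin{equation}\label{eq:sigma}
\Sigma^j_{n,n'}=2\nu_j\sum_lm_{n_l}(\kappa_j)+O(1),
\end{equation}
and so $Q^j_{n,n'}=\eps^{1/3}\tau_j\sum_lm_{n_l}(\kappa_j)+O(\eps^{1/3})$. After the first copy we have $M_r=\sum_jm_r(\kappa_j)$. Thus
\[
\eps^{1/3}\sum_lM_{n_l}=\sum_jQ^j_{n,n'}/\tau_j+O(\eps^{1/3})=O(1).
\]
After the first copy we also have $\rho_{r,j}=m_r(\kappa_j)+O(\eps^{1/3}M_r)$, by (\ref{eq:hat}). A wrong regime is used only inside the bands, so $B_{n,n'}=O(\eps^{1/3})$ and $R_{n,n'}=\sum_jR^j_{n,n'}$. Now (\ref{eq:euler}) follows from (\ref{eq:uQ}). Since $M_r$ is monotone, the switching part of $\Delta_{n,n'}$ is $\eps H\sum_lM_{n_l}+O(\eps)$. Adding the running loss from (\ref{eq:two}) and using (\ref{eq:gamma}) gives (\ref{eq:blockloss}).
\end{proof}

We shall often use the identity
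\begin{equation}\label{eq:amgm}
\inf_{s>0}\Big\{ys+\frac{4r^3}{27s^2}\Big\}=ry^{2/3},\qquad r,y\ge0 .
\end{equation}
Part (a) of the next proposition is the cube-root law of Dixit (1991) in our setting. We include it only for comparison.

\begin{proposition}\label{prop:word}
Assume (H1)--(H3), and let $\eps\downarrow0$.
\begin{itemize}
\item[(a)] $\eps^{-2/3}(V(x_0)-v(\eps))\to\Lambda_0\triangleq\sum_j\gamma_j(h_{j-1}+h_j)^{2/3}$.
\item[(b)] If $\zeta$ repeats a fixed word with cost $H$ and round trips $\nu$, then
\[
\eps^{-2/3}(V(x_0)-v_\zeta(\eps))\to\sum_j\gamma_j(H/\nu_j)^{2/3}.
\]
\item[(c)] If some regime occurs only finitely often in a fixed scheme $\zeta$, then $\liminf(V(x_0)-v_\zeta(\eps))>0$.
\end{itemize}
\end{proposition}
\begin{proof}
If the loss tends to zero, then $Q^j_{0,\infty}\to G(x_0,z_j)>0$ by (\ref{eq:loss}) and (\ref{eq:uQ}). The last assertion of Lemma \ref{lem:lower} therefore gives (c).

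The upper bound in (b) follows from (\ref{eq:blockloss}) and (\ref{eq:amgm}). For the lower bound, sum (\ref{eq:lower}) over $j$ with $y=H/\nu_j$. Relation (\ref{eq:sigma}) holds for any switching times. Since $\sum_j\kappa_j\le1$, the $\Sigma$-terms add up to at most $\eps H\sum_lM_{n_l}+O(\eps)$, which is the switching cost up to $O(\eps)$.

For the lower bound in (a), take $y=h_{j-1}+h_j$. The regimes at the $j$-marks alternate. By (\ref{eq:occ}), replacing $y/2$ by $h_{\zeta_r}$ at each mark $r$ changes the left side of (\ref{eq:lower}) by $O(\eps)$. The sum over $j$ is then at most the loss plus $O(\eps)$. For the upper bound, use the band rule with $\delta_j=(3\eps y/(2a_j))^{1/3}$, moving from $i$ to $i+1$ at an upper exit and to $i-1$ at a lower exit. Property (\ref{eq:regular}) and its mirror image hold after the first two legs, so (\ref{eq:two}) holds. The loss at $z_j$ is thus
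\[
\omega_j^{-1}G(x_0,z_j)\Big(\frac{a_j\delta_j^2}6+\frac{\eps y}{2\delta_j}\Big)+o(\eps^{2/3})=\gamma_j(\eps y)^{2/3}+o(\eps^{2/3}).\qedhere
\]
\end{proof}

\subsection{Characterization of the value of the best scheme}\label{sub:best}
One occurrence of regime $i$ can serve both $z_i$ and $z_{i+1}$, so we let these two thresholds share its cost. Define
\[
\Y=\{y\in\R^k:\ y_j=s_{j-1}+h_j-s_j\ \text{ for some }0\le s_i\le h_i\text{ with }s_0=h_0,\ s_k=0\}.
\]
Here $s_i$ is the share of $h_i$ charged to $z_{i+1}$. For $\nu\ge0$, with $\nu_0=\nu_{k+1}=0$, put
\[
K(\nu)\triangleq\max_{y\in\Y}\langle y,\nu\rangle=\sum_{i=0}^kh_i\max(\nu_i,\nu_{i+1}).
\]
For $p,\nu>0$ and $q,\tau,\rho\ge0$, define
\begin{equation}\label{eq:N}
N(p,q)=\max_{y\in\Y}\sum_jb_jq_j\Big(\frac{y_j}{p_j}\Big)^{2/3},\qquad P(\nu,\tau,\rho)=K(\nu)|\rho|+\frac4{27}\sum_j\frac{b_j^3\tau_j^3\rho_j}{\nu_j^2}.
\end{equation}
If some $p_j$ vanish, $N(p,q)$ is the increasing limit of $N(p+\eta\one,q)$ as $\eta\downarrow0$.

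\begin{lemma}\label{lem:K}
(a) A word with round trips $\nu$ costs at least $K(\nu)$. For every vector $\nu$ of positive integers, some word of cost $K(\nu)$ has at least $\nu_j$ round trips at each $z_j$.

(b) For $\tau\ge0$ and nonzero $\rho\ge0$, we have $\inf_{\nu>0}P(\nu,\tau,\rho)=N(\rho/|\rho|,\tau\rho)$.
\end{lemma}
\begin{proof}
(a) Regime $i$ must occur at least $\max(\nu_i,\nu_{i+1})$ times. Conversely, for $l=1,\dots,\max_j\nu_j$, list in increasing order the regimes with $\max(\nu_i,\nu_{i+1})\ge l$, and concatenate the lists. They are nested and have at least two terms each, so the result is a word. Its cost is $K(\nu)$, and each of the first $\nu_j$ lists contains $j-1$ followed by $j$.

(b) Write $K(\nu)$ as a maximum over the compact convex set $\Y$. The expression is continuous, affine in $y$ and convex in $\nu$. By the minimax theorem (Sion 1958) we may exchange the infimum and the maximum. Now apply (\ref{eq:amgm}) to each coordinate.
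\end{proof}

An \emph{admissible path} is a locally Lipschitz, nonincreasing map $u:[0,t_\infty)\to\R^k\setminus\{0\}$, with $t_\infty\le\infty$, such that
\[
u(0)=(G(x_0,z_j))_j,\qquad u(t_\infty-)=0,\qquad\rho(t)\triangleq\G^{-1}u(t)\ge0 .
\]
We write $q=-u'$ and $p=\rho/|\rho|$. The parameter $t$ stands for the position in the scheme. The vector $p(t)$ stands for the discounted law of the state when that position is reached, normalized to have mass one. The \emph{length} of the path is $\int_0^{t_\infty}N(p,q)\,dt$. The following is our main result.

\begin{proposition}\label{prop:main}
Under (H1)--(H3),
\[
\lim_{\eps\downarrow0}\frac{V(x_0)-v_*(\eps)}{\eps^{2/3}}=\Lambda_*\triangleq\min_{u\text{ admissible}}\int_0^{t_\infty}N(p(t),q(t))\,dt .
\]
\end{proposition}
\begin{proof}
\emph{Lower bound.} Take a sequence $\eps\to0$, with schemes and times for which $\eps^{-2/3}\Delta_{0,\infty}$ converges to the lower limit $\underline\Lambda$ of the quotient. This limit is finite by Proposition \ref{prop:word}(b). Then $R_{0,\infty}\to0$. By (\ref{eq:uQ}) and Lemma \ref{lem:lower},
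\[
\sup_n|u_n-Q_{n,\infty}|\to0,\qquad\sup_n|Q_{n,n+1}|\to0 .
\]
The vectors $Q_{n,\infty}$ decrease to $0$ as $n\to\infty$. Join them by segments, and parametrize the polygon by $t\in[0,1]$ so that its norm is $(1-t)|Q_{0,\infty}|$. These polygons are uniformly Lipschitz. Along a subsequence they converge uniformly to a path $u$. It is admissible with $t_\infty=1$, because $\rho_n\ge0$.

Fix $\eta>0$, and shrink the supports of the $\kappa_j$ so that $\kappa_j\le e_j+\eta$. Fix $0\le t<t'<1$. Let $n$ and $n'$ be the first indices whose vertices have parameters at least $t$ and $t'$. Then $Q_{n,n'}\to u(t)-u(t')$. Put $\bar p_j=\max_{[t,t']}p_j+2\eta$. Since $|\rho_r|\le M_r$, we have for small $\eps$
\begin{equation}\label{eq:pbar}
m_r(\kappa_j)\le\rho_{r,j}+\eta M_r\le\Big(\frac{\rho_{r,j}}{|\rho_r|}+\eta\Big)M_r\le\bar p_jM_r,\qquad n\le r\le n'.
\end{equation}

Let $y\in\Y$, with shares $s_i$. At the $j$-marks the regime alternates between $j-1$ and $j$, and $M_r$ is monotone. In the sum of $(y_j/2)M_r$ over these marks we may therefore replace $y_j/2$ by $s_{j-1}$ when $\zeta_r=j-1$, and by $h_j-s_j$ when $\zeta_r=j$. The total error is $O(1)$. After summing over $j$, no index $r$ is charged more than $h_{\zeta_r}$. With (\ref{eq:pbar}), this gives
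\[
\sum_j\frac{y_j}{2\bar p_j}\Sigma^j_{n,n'}\le\sum_{n<r\le n'}h_{\zeta_r}M_r+O(1).
\]
Apply (\ref{eq:lower}) with $y_j/\bar p_j$, sum over $j$, and choose the best $y\in\Y$. We obtain
\[
\liminf\eps^{-2/3}\Delta_{n,n'}\ge N(\bar p,u(t)-u(t')).
\]
Add these inequalities over the cells of a uniform partition of $[0,1]$, omitting the last cell, and let the mesh tend to zero. The function $N$ is homogeneous in $q$ and continuous where $p>0$, and the difference quotients of $u$ converge almost everywhere. Fatou's lemma gives $\underline\Lambda\ge\int_0^1N(p+2\eta\one,q)dt$. Letting $\eta\downarrow0$, we see that $\underline\Lambda$ is at least the length of $u$.

\emph{Upper bound.} Let $\overline\Lambda$ be the upper limit of the quotient. Given functions $\nu,\tau$ on a bounded interval $[0,t_1]$, let $\bar\rho$ solve
\begin{equation}\label{eq:ode}
\bar\rho'=-\G^{-1}(\tau\bar\rho),\qquad\bar\rho(0)=(e_j(x_0))_j .
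\end{equation}
The off-diagonal entries of $\G^{-1}$ are nonpositive (see the appendix). Hence the flow of this linear equation preserves nonnegativity when $\tau\ge0$. We claim that
\begin{equation}\label{eq:upper}
\overline\Lambda\le\int_0^{t_1}P(\nu,\tau,\bar\rho)\,dt+A|\bar\rho(t_1)|,
\end{equation}
where $A$ depends only on the data of the problem.

First let $\nu,\tau$ be positive step functions, with $\nu$ rational. Multiplying both by a constant and rescaling $t$ leaves the right side unchanged, so we may take $\nu$ integer. For each step, of duration $t$, write $\lfloor t\eps^{-1/3}\rfloor$ copies of the word given by Lemma \ref{lem:K}(a). Use on them the band rule of Lemma \ref{lem:band} with the given $\tau$. Relation (\ref{eq:euler}) holds for every initial group of copies. By Gronwall's inequality, the vectors $\rho_n$ at the ends of these blocks converge to the corresponding values of $\bar\rho$. By (\ref{eq:blockloss}), the blocks contribute at most the integral in (\ref{eq:upper}), since extra round trips only lower that expression. After the last block, repeat the word $0,1,\dots,k$ forever with $\tau=\one$. By (\ref{eq:blockloss}), this contributes at most $A|\bar\rho(t_1)|$. Thus (\ref{eq:upper}) holds for step functions. By dominated convergence and Gronwall's inequality, it extends to bounded measurable $\tau\ge0$ and $\nu$, with $\nu$ bounded away from zero.

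Now let $u$ be admissible, $t_1<t_\infty$ and $\eta>0$. Put $\tau_j=q_j/(\rho_j+\eta)$. Then $\rho+\eta\one$ solves the differential equation in (\ref{eq:ode}) with a larger initial value, so $0\le\bar\rho\le\rho+\eta\one$. By Lemma \ref{lem:K}(b),
\[
\inf_{\nu>0}P(\nu,\tau,\bar\rho)\le N\Big(\frac{\rho+\eta\one}{|\rho|+k\eta},q\Big)\le\Big(1+\frac{k\eta}{|\rho|}\Big)^{2/3}N(p,q).
\]
Enumerate the positive rational vectors. In (\ref{eq:upper}), let $\nu(t)$ be the best of the first $l$ of them, and let $l\to\infty$. Dominated convergence gives
\[
\overline\Lambda\le\int_0^{t_1}\Big(1+\frac{k\eta}{|\rho|}\Big)^{2/3}N(p,q)\,dt+A(|\rho(t_1)|+k\eta).
\]
Let $\eta\downarrow0$ and then $t_1\uparrow t_\infty$. Thus $\overline\Lambda$ is at most the length of every admissible path. Together with the lower bound, this proves the limit and shows that the minimum is attained.
\end{proof}

\begin{coro}\label{cor:strict}
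Under (H1)--(H3), if $k\ge2$ then $\Lambda_*>\Lambda_0$. In particular, $v_*(\eps)<v(\eps)$ for all small $\eps$.
\end{coro}
\begin{proof}
Let $p>0$ with $|p|=1$, and put $p_0=p_{k+1}=0$. Share $h_i$ between $z_i$ and $z_{i+1}$ in the proportion $p_i:p_{i+1}$. Since $1/s\ge2-s$,
\[
\frac{y_j}{p_j}=\frac{h_{j-1}}{p_{j-1}+p_j}+\frac{h_j}{p_j+p_{j+1}}\ge h_{j-1}+h_j+(1-p_j)\min_ih_i .
\]
Hence $N(p,q)\ge\sum_jb_jq_j(h_{j-1}+h_j+(1-p_j)\min_ih_i)^{2/3}$, and by a limit this also holds for $p\ge0$. Integrate along the minimizing path found above. Since $\int q_j=G(x_0,z_j)$, we get $\Lambda_*\ge\Lambda_0$, with equality only if $q_j(1-p_j)=0$ almost everywhere for every $j$. On that path $q\ne0$ almost everywhere. Equality would therefore force the continuous function $p$ to be a fixed unit vector. The other coordinates of $u$ would then be positive constants, which contradicts $u(1-)=0$.
\end{proof}

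\subsection{Direct method for periodic schemes}\label{sub:direct}
Let $\Lp$ be the infimum over all words of the constant in Proposition \ref{prop:word}(b). By Lemma \ref{lem:K}(a),
\begin{equation}\label{eq:per}
\Lp=\inf_{\nu>0}\sum_j\gamma_j\big(K(\nu)/\nu_j\big)^{2/3}.
\end{equation}
Put $S_i=h_0+\dots+h_i$ and $\Gamma_i=\gamma_1+\dots+\gamma_i$. Suppose that each regime has a fixed successor, as in the scheme displayed by Egami (2007). By Proposition \ref{prop:word}, the loss tends to zero only if the scheme is a cycle through all regimes. All such cycles have $\nu=\one$, and hence the same constant
\[
\Lc\triangleq S_k^{2/3}\,\Gamma_k .
\]

\begin{proposition}\label{prop:string}
Under (H1)--(H3),
\[
\Lp=\max_{y\in\Y}\Big(\sum_j\gamma_j^{3/5}y_j^{2/5}\Big)^{5/3}.
\]
If $y^*$ is the maximizer, the infimum in (\ref{eq:per}) is attained at $\nu^*_j=(\gamma_j/y_j^*)^{3/5}$. The numbers $y_j^*/\gamma_j$ are the successive slopes of the taut string, that is, the shortest polygon from $(0,0)$ to $(\Gamma_k,S_k)$ through the gates $\{\Gamma_i\}\times[S_{i-1},S_i]$, $1\le i<k$. Finally, $\Lp=\Lc$ if and only if
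\begin{equation}\label{eq:straight}
\frac{S_{i-1}}{S_k}\le\frac{\Gamma_i}{\Gamma_k}\le\frac{S_i}{S_k},\qquad1\le i<k .
\end{equation}
\end{proposition}
\begin{proof}
For $y\in\Y$ and $\nu>0$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\Big(\sum_j\gamma_j^{3/5}y_j^{2/5}\Big)^{5/3}\le\langle y,\nu\rangle^{2/3}\sum_j\gamma_j\nu_j^{-2/3}\le\sum_j\gamma_j\big(K(\nu)/\nu_j\big)^{2/3}.
\end{equation}
The sum on the left is strictly concave, has infinite slope where a coordinate vanishes, and $\Y$ contains a positive vector. So $y^*$ is unique and positive. The gradient at $y^*$ is proportional to $\nu^*$, and the first-order condition reads $\langle y^*,\nu^*\rangle=K(\nu^*)$. Both inequalities in (\ref{eq:holder}) are therefore equalities at $(y^*,\nu^*)$.

The polygon with slopes $y^*_j/\gamma_j$ has height $S_i-s_i$ at $\Gamma_i$. The first-order condition says that $s_i=h_i$ if $\nu^*_{i+1}>\nu^*_i$, and $s_i=0$ if $\nu^*_{i+1}<\nu^*_i$. Thus the slope decreases only at the bottom of a gate and increases only at the top. These are the optimality conditions for the convex problem of minimizing Euclidean length.

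Finally, take $\nu=\one$ in (\ref{eq:holder}). Equality holds exactly when $y=S_k\gamma/\Gamma_k$, and this vector belongs to $\Y$ exactly when (\ref{eq:straight}) holds.
\end{proof}

\begin{remark}
The use of a taut string for separable convex problems is classical; see Dantzig (1971). Here it gives the following procedure, whose constant is arbitrarily close to $\Lp$.
\begin{enumerate}
\item Solve the problem without costs and compute the $\gamma_j$ from (\ref{eq:gamma}).
\item Draw the taut string, and raise its slopes to the power $-3/5$.
\item Choose integers nearly proportional to these numbers, and form the word of Lemma \ref{lem:K}(a). Let $H$ and $\nu$ be its cost and round trips.
\item Repeat this word under the band rule with $\delta_j=(3\eps H/(2a_j\nu_j))^{1/3}$.
\end{enumerate}
\end{remark}

It remains to compare periodic schemes with general ones. Put $\underline x=x_0\wedge z_1$ and $\overline x=x_0\vee z_k$. Let $T$ be the time that $X^*$ needs to go from $\underline x$ to $\overline x$ and back, so that $\E[e^{-\alpha T}]=F(\underline x)/F(\overline x)$.

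\begin{proposition}\label{prop:energy}
Assume (H1)--(H3).
\begin{itemize}
\item[(a)] $\big(F(\underline x)/F(\overline x)\big)^{2/3}\Lp\le\Lambda_*\le\Lp$.
\item[(b)] If $k\ge3$, or if $k=2$ and $x_0\notin(z_1,z_2)$, then $\Lambda_*<\Lp$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The second inequality is clear. On $[\underline x,\overline x]^2$, the function $G$ lies between $\underline G=\psi(\underline x)\varphi(\overline x)$ and $\overline G=\psi(\overline x)\varphi(\underline x)$. Along a minimizing path, let $E=\langle\rho,\G\rho\rangle^{1/2}$, so that $E\le\overline G^{1/2}|\rho|$. Since $\G$ is symmetric, $EE'=-\langle\rho,q\rangle\le0$. Hence $\langle p,q\rangle\le-\overline G^{1/2}E'$. As $|\rho(0)|\le1$, we obtain the energy inequality
\begin{equation}\label{eq:energy}
\int_0^{t_\infty}\langle p,q\rangle\,dt\le\overline G .
\end{equation}
The length is finite, so $q_j=0$ almost everywhere on $\{p_j=0\}$. For $y\in\Y$, H\"older's inequality and (\ref{eq:energy}) give
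\begin{align*}
\underline G^{2/5}\sum_j\gamma_j^{3/5}y_j^{2/5}&\le\sum_jb_j^{3/5}y_j^{2/5}G(x_0,z_j)\\
&=\int_0^{t_\infty}\sum_j\Big(b_jq_j\Big(\frac{y_j}{p_j}\Big)^{2/3}\Big)^{3/5}(p_jq_j)^{2/5}dt\le\Lambda_*^{3/5}\,\overline G^{2/5}.
\end{align*}
Maximize over $y$ and apply Proposition \ref{prop:string}.

(b) Let $\nu,\tau>0$ be constant, and solve the equation in (\ref{eq:ode}) from any nonzero $\rho(0)\ge0$. Then $u=\G\rho$ satisfies $u'=-\tau\rho$. So $|u|$ decreases exponentially to zero, and $\int_0^\infty\rho_j\,dt=u_j(0)/\tau_j$. By (\ref{eq:amgm}), we can choose $\tau$ so that
\begin{equation}\label{eq:const}
\int_0^\infty P(\nu,\tau,\rho)\,dt=\sum_jb_ju_j(0)\big(K(\nu)/\nu_j\big)^{2/3}.
\end{equation}
For $\rho(0)=(e_j(x_0))_j$ and $\nu=\nu^*$, the path is admissible and the right side is $\Lp$. By Lemma \ref{lem:K}(b), $N(p,q)\le P(\nu^*,\tau,\rho)$ for all $t$.

Under the stated condition, $x_0\ge z_2$ or $x_0\le z_{k-1}$. Hence $\rho_j(0)=0$ for $j=1$ or for $j=k$. Halving that coordinate of $\nu^*$ strictly lowers $K$, through its term $h_0\nu_1$ or $h_k\nu_k$. It therefore strictly lowers $P$ at $t=0$, and by continuity for all small $t$. Thus $N(p,q)<P(\nu^*,\tau,\rho)$ on an interval, and the length is less than $\Lp$.
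\end{proof}

\begin{remark}
By (\ref{eq:N}), a scheme gains by serving $z_j$ at positions where $p_j$ is large. Inequality (\ref{eq:energy}) limits this gain. The averages $\int p_jq_j\,dt/\int q_j\,dt$ add up to at most $1/\E[e^{-\alpha T}]$, whereas a constant $p$ would give the sum $1$. The inequality rests on the symmetry of $\G$, that is, on the reversibility of one-dimensional diffusions.
\end{remark}

\section{Examples}\label{sec:ex}
In both examples the dynamics do not depend on the regime. Then $V$ is the expected discounted integral of $\max_lf_l$, and $\ell_i=\max_lf_l-f_i$. We take $h_i=1$ for all $i$, so that
\begin{equation}\label{eq:ratio}
\Lc/\Lambda_0=\big((k+1)/2\big)^{2/3}.
\end{equation}

\begin{example}\textbf{Three production levels}: Let $dX_t=0.3X_tdW_t$ on $(0,\infty)$, with $x_0=1$ and $\alpha=0.14$. The rewards are $f_0=0$, $f_1=x-1$ and $f_2=2x-9$.

\medskip\noindent\textbf{Solution}: (1) We have $z_1=1$, $z_2=8$, $\psi=x^{7/3}$ and $\varphi=x^{-4/3}$. The hypotheses hold with $\Phi$ a large multiple of $x^2+x^{-1}$. The entries of $\G$ are $G(1,1)=1$, $G(1,8)=1/16$ and $G(8,8)=8$. Also $\omega_1=\omega_2$ and $a_1=64a_2$. We measure losses in units of $\gamma_2$. Then $b=(64,16)$, $\gamma=(64,1)$, and
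\[
\Lambda_0=65\cdot2^{2/3}\approx103.2,\qquad\Lc=65\cdot3^{2/3}\approx135.2 .
\]

\noindent(2) Condition (\ref{eq:straight}) fails, and the string touches the top of its only gate. Thus $y^*=(2,1)$ and $\nu^*=(8,1)$. A best word is $0,1,2$ followed by seven copies of $0,1$, and $\Lp=17^{5/3}\approx112.4$.

\medskip\noindent(3) Consider the path that first lowers $u_1$ from $1$ to $1/32$ and keeps $u_2=1/16$. On this segment $1/p_1=1+16(1-u_1)/(2048u_1-1)$. Continue with the path of (\ref{eq:const}) for $\nu=\one$. Using $(1+s)^{2/3}\le1+2s/3$, we find
\[
\Lambda_*\le64\cdot2^{2/3}\int_{1/32}^1\Big(1+\frac{32(1-s)}{3(2048s-1)}\Big)ds+3^{5/3}<106 .
\]
This path corresponds to alternating $0,1$ for a long stretch and cycling afterwards. Compared with the unrestricted problem, the cycle increases the loss by about $31\%$, the best word by about $9\%$, and the best scheme by less than $3\%$.
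\end{example}

\begin{example}\textbf{The largest price for equal costs}: Let $X$ be a standard Brownian motion, and let $f_i(x)=ix-i(i+1)/2$ for $0\le i\le k$.

\medskip\noindent\textbf{Solution}: (1) Put $\beta=\sqrt{2\alpha}$. Then $z_j=j$, $a_j=2$ and $G(x,x')=e^{-\beta|x-x'|}$. We may take for $\Phi$ a large multiple of $\cosh(\beta x/2)$. The $\gamma_j$ are proportional to $e^{-\beta|x_0-j|}$.

\medskip\noindent(2) As $\alpha\downarrow0$, we have $\Gamma_i/\Gamma_k\to i/k$. For $1\le i<k$, this limit lies strictly between $i/(k+1)$ and $(i+1)/(k+1)$. So (\ref{eq:straight}) holds for small $\alpha$, and Proposition \ref{prop:energy} gives
\[
e^{-4\beta(\overline x-\underline x)/3}\Big(\frac{k+1}2\Big)^{2/3}\le\lim_{\eps\downarrow0}\frac{V(x_0)-v_*(\eps)}{V(x_0)-v(\eps)}\le\Big(\frac{k+1}2\Big)^{2/3}.
\]
By (\ref{eq:ratio}), the upper bound holds for every problem with equal $h_i$ that satisfies (H1)--(H3). Letting $\alpha\downarrow0$ shows that it is sharp for each $k$, even though all aperiodic schemes are allowed.
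\end{example}

\section{Extensions and conclusions}\label{sec:ext}
\subsection{An extension to a continuum of regimes}
The last example suggests that the price becomes infinite when the regime is a continuous variable. Let $X$ be a standard Brownian motion with $X_0=0$, and let the regimes range over $\R$, with $\zeta_0=0$. Each switch costs $\eps$, and the loss of a strategy is
\[
\Delta=\E\int_0^\infty e^{-\alpha s}(X_s-Z_s)^2ds+\eps\sum_{n\ge1}M_n .
\]
This is the menu cost problem of Dixit (1991). A scheme is now a deterministic sequence of real numbers.

\begin{proposition}
There are constants $A_1,A_2>0$, depending only on $\alpha$, such that for $0<\eps\le1$ the infimum of $\Delta$ over all schemes and switching times lies between $A_1\eps^{2/5}$ and $A_2\eps^{2/5}$. The infimum over all strategies is $O(\eps^{1/2})$.
\end{proposition}
\begin{proof}
\emph{Lower bound.} Fix a scheme and times with $\Delta<\infty$, and note that $\Delta>0$. Let $\beta=\sqrt{2\alpha}$ and $U_n(x)=m_n(\beta^{-1}e^{-\beta|\cdot-x|})$. By the strong Markov property, $q_n=U_n-U_{n+1}\ge0$ is the density of the expected discounted occupation measure of $X$ on $[\theta_n,\theta_{n+1})$. Put $\mathcal D(f,g)=\int(\frac12f'g'+\alpha fg)dx$. Then $\mathcal D(U_n,g)=m_n(g)$ for $g\in H^1(\R)$, and so
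\[
\mathcal D(U_n,U_n)-\mathcal D(U_{n+1},U_{n+1})=\mathcal D(q_n,q_n)+2m_{n+1}(q_n)\ge\tfrac12\|q_n'\|_2^2 .
\]
Since $\mathcal D(U_0,U_0)=1/\beta$, it follows that $\sum_n\|q_n'\|_2^2\le2/\beta$.

For $r>0$ we have $q_n(x)\le q_n(x+2r)+(2r)^{1/2}\|q_n'\|_2$. Integrate this over $|x-\zeta_n|\le r$ and apply Chebyshev's inequality outside that interval. The result is
\[
\int q_n\,dx\le\frac2{r^2}\int(x-\zeta_n)^2q_n\,dx+(2r)^{3/2}\|q_n'\|_2 .
\]
Since $\zeta_n$ is deterministic, the integral on the right is the running loss on $[\theta_n,\theta_{n+1})$. Sum over $n<n_1$ and use the Cauchy--Schwarz inequality:
\[
\frac{1-M_{n_1}}\alpha\le\frac{2\Delta}{r^2}+(2r)^{3/2}\Big(\frac{2n_1}\beta\Big)^{1/2}.
\]
Take $n_1=\lceil2\Delta/\eps\rceil$ and $r^2=8\alpha\Delta$. Since $\eps n_1M_{n_1}\le\Delta$, we have $M_{n_1}\le1/2$. Hence $1\le A\Delta^{3/2}(1+\Delta/\eps)$ with $A=A(\alpha)$, which gives $\Delta\ge A_1\eps^{2/5}$.

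\emph{Upper bounds.} Let $0<r\le1$. Let $T_1<T_2<\cdots$ be the successive times at which $X$ has moved by $r$. Switching to $X_{T_n}$ at time $T_n$ keeps the running loss below $r^2/\alpha$. By symmetry, $T_n$ is independent of $X_{T_n}$. Also $\E[e^{-\alpha T_n}]=(\cosh\beta r)^{-n}$ and $\E[X_{T_n}^2]=nr^2$. Therefore
\begin{equation}\label{eq:count}
\sum_{n\ge1}\E\big[e^{-\alpha T_n}(1+X_{T_n}^2)\big]=O(r^{-2}).
\end{equation}
Without a scheme the loss is thus $O(r^2+\eps r^{-2})$, and we take $r=\eps^{1/4}$.

To obtain a scheme, concatenate sweeps numbered $l=1,2,\dots$. If $4^a$ is the largest power of $4$ that divides $l$, sweep $l$ lists $r\mathbb Z\cap[-2^a,2^a]$ in increasing order. The first $l$ sweeps have at most $\sum_{a\ge0}(l/4^a)(3\cdot2^a/r)=6l/r$ terms. At time $T_n$, pass through the scheme up to the next occurrence of $X_{T_n}$. This advances the sweep number by at most $4(1+X_{T_n}^2)$. So at most $24r^{-1}\sum_{i\le n}(1+X_{T_i}^2)$ switches are made up to time $T_n$. Summation by parts and (\ref{eq:count}) give $\sum_nM_n=O(r^{-3})$. The loss is $O(r^2+\eps r^{-3})$, and we take $r=\eps^{1/5}$.
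\end{proof}

\subsection{Conclusions}
Under (H1)--(H3), the search over switching schemes reduces, for small costs, to a deterministic shortest path problem. With three or more regimes, the best scheme loses strictly more than the unrestricted optimum. For equal costs, the limiting ratio of the two losses is at most $((k+1)/2)^{2/3}$, and this bound is sharp. A taut string gives the best periodic frequencies, and these are nearly optimal among all schemes when the discount over one round trip is small. We have not found a closed form for $\Lambda_*$ at a fixed discount rate, nor the sharp constant in the $\eps^{2/5}$ law.

\appendix
\section{Summary of Facts on One-Dimensional Diffusions}
\paragraph{Fundamental solutions.} The functions $\psi$ and $\varphi$ are positive, strictly monotone, $C^1$ and piecewise $C^2$, and they solve $(\A_i-\alpha)g=0$ inside $I_i$. For $x<x'$, the Laplace transforms at $\alpha$ of the passage times of $X^*$ from $x$ to $x'$ and from $x'$ to $x$ are $\psi(x)/\psi(x')$ and $\varphi(x')/\varphi(x)$. See Borodin and Salminen (2002, Chapter II).

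Since $G(z_j,z_l)=\varphi(z_j)\varphi(z_l)\min(F(z_j),F(z_l))$, the matrix $\G$ is the covariance matrix of $(\varphi(z_j)W_{F(z_j)})_j$. It is therefore positive definite, and by independence of increments,
\[
\langle u,\G^{-1}u\rangle=\frac{(u_1/\varphi(z_1))^2}{F(z_1)}+\sum_{j=2}^k\frac{(u_j/\varphi(z_j)-u_{j-1}/\varphi(z_{j-1}))^2}{F(z_j)-F(z_{j-1})}.
\]
In particular, the off-diagonal entries of $\G^{-1}$ are nonpositive.

Let $e_j$ be the continuous function with $e_j(z_l)=1_{\{j=l\}}$ that solves $(\A_i-\alpha)g=0$ inside each $I_i$, and is a multiple of $\psi$ on $I_0$ and of $\varphi$ on $I_k$. It vanishes outside $(z_{j-1},z_{j+1})$. The maximum principle and the monotonicity of $\psi$ and $\varphi$ give $e_j\ge0$ and $\sum_je_j\le1$. Comparing values at the thresholds gives $G(\cdot,z_l)=\sum_jG(z_j,z_l)e_j$. This proves (\ref{eq:hat}).

\paragraph{The loss of a strategy.} By (H3), $e^{-\alpha t}\Phi(X_t)+\int_0^te^{-\alpha s}|f_{Z_s}(X_s)|ds$ is a nonnegative local supermartingale. Hence $X$ does not reach $c$ or $d$, and the rewards are integrable. For each $\eta>0$, the function $|V|-\eta\Phi$ is bounded above. So the terminal term in the localized It\^o formula for $e^{-\alpha t}V(X_t)$ vanishes in the limit. Thus $V(x_0)-J^w$ is $R_{0,\infty}$ plus the expected discounted switching cost. By summation by parts, the partial sums of $\sum_ne^{-\alpha\theta_n}(C_{\zeta_{n-1}}-C_{\zeta_n})$ are bounded in absolute value by $\max_iC_i$. This proves (\ref{eq:loss}).

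\paragraph{Local times.} Let $g$ be bounded, continuous and piecewise $C^2$, with $(\A_i-\alpha)g$ bounded for all $i$, and let $g'$ be continuous except possibly at one point $x$. The It\^o--Tanaka and occupation formulas (Revuz and Yor 1999, Chapter VI) give, after localization,
\begin{equation}\label{eq:ito}
m_{n'}(g)-m_n(g)=\frac{g'(x+)-g'(x-)}2\,\E\int_{\theta_n}^{\theta_{n'}}e^{-\alpha s}d\lambda_s^x+\EE_{n,n'}[(\A_Z-\alpha)g(X)].
\end{equation}
Take $g=G(\cdot,x)$. By (H3), $(\A_i-\alpha)g$ is bounded, uniformly for $x$ in a compact set, and it vanishes almost everywhere on $I_i$. For $x=z_j$ this gives the first two relations in (\ref{eq:uQ}). It also bounds the expected discounted local times uniformly on compact sets, so the occupation formula gives the first relation in (\ref{eq:occ}). The second follows from (\ref{eq:ito}) with $g=\kappa_j$. Finally, (H1) and (\ref{eq:occ}) show that $B_{0,\infty}\le O(\delta)+A_\delta R_{0,\infty}$ for each small $\delta>0$ and some constant $A_\delta$. This gives the last relation in (\ref{eq:uQ}).

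\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bayraktar, E. and M. Egami (2010). On the one-dimensional optimal switching problem. \emph{Math. Oper. Res.} 35, 140--159.
\item Borodin, A. N. and P. Salminen (2002). \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser.
\item Boxma, O. J., H. Levy and J. A. Weststrate (1991). Efficient visit frequencies for polling tables: minimization of waiting cost. \emph{Queueing Systems} 9, 133--162.
\item Brekke, K. A. and B. {\O}ksendal (1994). Optimal switching in an economic activity under uncertainty. \emph{SIAM J. Control Optim.} 32, 1021--1036.
\item Chacon, R. V. and J. B. Walsh (1976). One-dimensional potential embedding. \emph{S\'eminaire de Probabilit\'es X}, 19--23.
\item Dantzig, G. B. (1971). A control problem of Bellman. \emph{Management Sci.} 17, 542--546.
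\item Dixit, A. (1991). Analytical approximations in models of hysteresis. \emph{Rev. Econom. Stud.} 58, 141--151.
\item Djehiche, B., S. Hamad\`ene and A. Popier (2009). A finite horizon optimal multiple switching problem. \emph{SIAM J. Control Optim.} 48, 2751--2770.
\item Egami, M. (2007). A direct method for solving optimal switching problems of one-dimensional diffusions. arXiv:0704.0991.
\item Florescu, L., Y. Peres and M. Z. R\'acz (2018). Optimal control for diffusions on graphs. \emph{SIAM J. Discrete Math.} 32, 2941--2972.
\item Paterson, M., Y. Peres, M. Thorup, P. Winkler and U. Zwick (2009). Maximum overhang. \emph{Amer. Math. Monthly} 116, 763--787.
\item Pham, H., V. Ly Vath and X. Y. Zhou (2009). Optimal switching over multiple regimes. \emph{SIAM J. Control Optim.} 48, 2217--2253.
\item Revuz, D. and M. Yor (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.
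\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\end{list}
\end{document}
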